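# The Optimal Depth of Exact In-Context Chain-of-Thought Learning in Narrow, Smooth, Position-Free Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Li and Wipf (2024) showed that a Transformer with $O(kt)$ layers can learn a $k$-step chain-of-thought (CoT) in context, by running $t$ iterations of kernel gradient descent for each reasoning step. We determine how far this depth can be reduced. For the polynomial kernel of degree $q$ or the exponential kernel ($q=\infty$), and $H\le k$ heads per layer, the least depth that computes their algorithm exactly is

$$\max\Big\{k+t-1,\ \Big\lceil \frac{k(t-1)}{H}+\frac{H+1}{2}\Big\rceil\Big\}.$$

The construction has width linear in the size of one demonstration. The lower bound holds for $N$ demonstrations at every width up to $\min\{N,q\}^{c}$, where $c=c(k,t,H)>0$. It allows softmax, exponential and polynomial heads, infinite precision and arbitrary smooth MLPs. As in the original architecture, there are no positional encodings, and demonstrations do not attend to the query. In this model, with one head and $t\ge2$, exactly $k-1$ of the original $kt$ layers can be saved, and generating a fixed number of extra tokens saves no more.

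## 1. Introduction

One explanation of in-context learning (ICL) is that attention layers carry out iterations of an optimizer (von Oswald et al., 2023; Cheng et al., 2024). Yang, Li and Wipf (2024) extended this explanation to CoT prompts. Their algorithm fits a kernel predictor to each of $k$ reasoning steps with $t$ iterations of gradient descent (GD), and then composes the predictors. Their Theorem 3.1 implements it with one single-head layer per iteration, or $kt$ layers in all.

This cost bears on their main recommendation, which is to split the hardest reasoning step into easier ones. In their construction, every split adds $t$ layers. There are reasons to hope for less. The $k$ regressions are independent, so one head might serve several of them. An MLP might also merge iterations, as Newton-type constructions do when there are few features (Fu et al., 2023). We therefore ask:

*Must a Transformer pay separately for every gradient iteration of every reasoning step?*

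For exact computation by narrow, smooth Transformers without positional encodings, it must, apart from the first iteration of each step. Our contributions are:

- **Section 3: Compute the algorithm with fewer layers.** We schedule the $k$ regressions on $H$ heads while the query moves through the predictors that are already trained. This attains the depth stated in the abstract (Theorem 3.1).

- **Section 4: Show that the schedule is optimal.** Any Transformer in our model that computes the algorithm at width at most $\min\{N,q\}^c$ must contain such a schedule, whatever its weights (Lemma 4.1). This gives a lower bound that matches to the last layer (Theorem 4.2). It also gives the optimal depth when a fixed number $T\ge k$ of tokens may be generated (Theorem 4.3).

Section 5 discusses earlier work, and Section 6 the limits of the model.

## 2. Preliminary

**ICL with CoT.** A prompt consists of demonstrations $(z_0^{(b)},\dots,z_k^{(b)})$ for $b\in[N]$ and a query $x$. All steps lie in $\mathbb R^d$. Put $\sigma_q(s)=(1+s)^q$ for a positive integer $q$, and $\sigma_\infty(s)=e^s$. We use the kernel $\kappa(z,z')=\sigma_q(\langle z,z'\rangle)$. For finite $q$ it has finitely many features, as in the hypothesis classes of Yang et al.

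Let $G_i$ be the kernel matrix of the points $z_{i-1}^{(b)}$, and let $Z_i$ have rows $z_i^{(b)}$. Starting from zero, $t$ iterations of GD on the squared loss with step size $\eta>0$ return

$$h_i(z)=\eta\sum_{b=1}^N\kappa(z,z_{i-1}^{(b)})\,\alpha_i^{(b)},\qquad \alpha_i=\sum_{j=0}^{t-1}(I-\eta G_i)^jZ_i. \tag{1}$$

We write $\mathrm{ALG}_{k,t}$ for the map that sends the prompt to $h_k\circ\dots\circ h_1(x)$. This is Algorithm 1 of Yang et al.

**Transformers.** Each token has a state in $\mathbb R^w$, which starts as a smooth function of that token. We call $w\ge2$ the width. Each of the $L$ layers has $H$ heads. A head $\tau$ has maps $Q_\tau,K_\tau,V_\tau:\mathbb R^w\to\mathbb R^w$ and a nonlinearity $\sigma_\tau\in\{\sigma_1,\sigma_2,\dots,\sigma_\infty\}$. A layer updates the state $s_a$ of token $a$ by

$$s_a\leftarrow F\Big(s_a,\ \Big(\sum_{b=1}^N\sigma_\tau\big(\langle Q_\tau(s_a),K_\tau(s_b)\rangle\big)V_\tau(s_b)\Big)_{\tau}\Big). \tag{2}$$

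The sum runs over demonstrations only. All demonstrations use the same maps, while the query may have its own $Q_\tau$ and $F$. The output is a smooth function of the final query state.

The maps may vary with the layer and with $N$, $q$ and $\eta$. They need only be $C^\infty$ near the arguments they receive on the all-zero prompt. Softmax is included: append a constant coordinate to $V_\tau$ and let $F$ divide. A Transformer *computes* $\mathrm{ALG}_{k,t}$ if the two agree on all prompts with $N$ demonstrations. Our lower bounds use only agreement near the zero prompt.

**Generation.** With $T$ *passes*, the query goes through the $L$ layers $T$ times and may use new maps at each visit. The demonstrations are processed once. This covers generating $T$ continuous tokens, because all their states fit in a query state $T(L+1)$ times wider. Unless stated otherwise, $T=1$.

## 3. A Shallower Construction

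Let $H'=\min\{H,k\}$, and define

$$L^*=\max\Big\{k+t-1,\ \Big\lceil\frac{k(t-1)}{H'}+\frac{H'+1}{2}\Big\rceil\Big\},\qquad L^{\rm gen}=1+\Big\lceil\frac{k(t-1)}{H'}\Big\rceil .$$

**Theorem 3.1.** *For all $N$ and $q$, a Transformer with $H$ heads, width $(2k+1)d$ and depth $L^*$ computes $\mathrm{ALG}_{k,t}$. With $T\ge k$ passes, depth $L^{\rm gen}$ suffices. All heads use $\sigma_q$, and all token-wise maps are linear.*

Computing $\alpha_i$ takes $t-1$ multiplications by $G_i$, each of which occupies one head for one layer. The query applies $h_1,\dots,h_k$ in the last $k$ layers, so $\alpha_i$ must be ready by the end of layer $L-k+i-1$. The number $L^*$ is the least depth at which these deadlines can be met. Appendix A.1 gives the details.

## 4. Optimality of the Construction

### 4.1. Recovering a Schedule

A general Transformer need not store GD iterates, and its heads may mix all the reasoning steps. Our main lemma shows that it nevertheless obeys the same scheduling constraints.

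**Lemma 4.1.** *For all $k,t,H,L,T$ there is a constant $C$ with the following property. Let $\min\{N,q\}\ge w^C$, and suppose that a Transformer (2) with depth $L$, $H$ heads, width $w$ and $T$ passes computes $\mathrm{ALG}_{k,t}$. Then its heads can be given labels in $[k]$, at most one per head, so that:*

1. *each label $i$ occurs in at least $t-1$ of the layers $1,\dots,L-1$;*
2. *if $T=1$, then $L\ge k$, and label $i$ occurs in at least $t-1$ of the layers $1,\dots,L-k+i-1$.*

The proof differentiates the computation with respect to the multiplicity of a new demonstration $v$. On a prompt with few distinct demonstrations, the derivative at a token $u$ has one term per head, plus a remainder of low rank in $(u,v)$.

The kernel of a reasoning step cannot agree to high order with a quotient of low-rank functions. Some head must therefore supply that kernel, and no head can supply two of them. Moreover, the vector that the kernel multiplies must be available before the last such head runs. We then repeat the argument on that vector.

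### 4.2. Theoretical Results

Proofs are in Appendix A.

**Lower Bound.** Counting labelled heads gives the optimal depth.

**Theorem 4.2.** *For all $k,t,H$ there is $c>0$ such that every $H$-head Transformer (2) of width $w\le\min\{N,q\}^c$ that computes $\mathrm{ALG}_{k,t}$ has depth at least $L^*$.*

The optimal depth is thus $\Theta(k+t+kt/H)$. For one head and $t\ge2$, it equals $kt-k+1$.

**Generated Tokens.** Yang et al. note that their construction can be adapted to predict one reasoning step per forward pass. Doing so removes the deadlines, but the cost of training remains.

**Theorem 4.3.** *For all $k,t,H,T$ there is $c>0$ such that every $H$-head Transformer (2) of width $w\le\min\{N,q\}^c$ that computes $\mathrm{ALG}_{k,t}$ in $T$ passes has depth at least $L^{\rm gen}$.*

**Exact Minimization.** Replacing GD by an exact regularized minimizer makes constant depth impossible at subpolynomial width.

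**Corollary 4.4.** *Let $k=1$ and $\lambda>0$. For all $L,H$ there is $c>0$ such that no Transformer (2) with depth $L$, $H$ heads and width $w\le\min\{N,q\}^c$ exactly computes the kernel ridge predictor with coefficients $(\lambda I+G_1)^{-1}Z_1$.*

**Illustrative Example.** For $k=8$ and $t=11$, the original construction has 88 layers. The optimal depths are:

| Heads per layer | 1 | 2 | 4 | 8 or more |
|---|---|---|---|---|
| One pass | 81 | 42 | 23 | 18 |
| Fixed $T\ge8$ passes | 81 | 41 | 21 | 11 |

**The Role of Width.** A polynomial bound on the width is necessary. Take $d=1$. For finite $q$, the predictor $h_i$ is a polynomial in $O(q)$ empirical moments. One head with constant attention can collect them all, so depth one suffices at width $O(kq)$.

For any $q$, the output is smooth and symmetric in the demonstrations. By Schwarz (1975), a smooth invariant of a finite linear group is a smooth function of generators of its polynomial invariants. Here these are $x$ and the empirical moments of degree at most $N$. Hence depth one also suffices at width $N^{O(k)}$.

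## 5. Related Work

The constructions of von Oswald et al. (2023) and Cheng et al. (2024) use one layer per iteration for a single regression. Yang et al. (2024) chain $k$ such regressions, and Theorem 3.1 reschedules their construction. Yan et al. (2026) approximate preconditioned Richardson iteration for Gaussian kernel regression with softmax attention. These results are upper bounds.

The closest lower bound for in-context regression is due to Gatmiry et al. (2024). It concerns linear or ReLU attention without MLPs. It is logarithmic in the condition number, or of square-root order for restricted weights, and it applies to approximate prediction. Ours requires exact computation, but it allows arbitrary smooth MLPs and determines the joint dependence on steps, iterations and heads.

For other tasks, depth lower bounds are known under a conjecture on parallel computation (Sanford et al., 2024), for finite-precision decoders (Chen et al., 2024), and at fixed precision (Yang, Cadilhac and Chiang, 2025). They do not cover real-valued demonstrations that attend to each other in both directions. Saha et al. (2026) prove direct-sum theorems for the time needed to evaluate many heads. Lemma 4.1 is a direct-sum theorem for the number of heads that a computation needs.

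Several of our tools are classical. Derivative and rank arguments for smooth communication go back to Abelson (1980). Lemma A.1 is a Wronskian multiplicity estimate in the tradition of Voorhoeve and van der Poorten (1975). Lemma A.2 is a quantitative form of the usual divide-and-differentiate proof that exponentials are independent. Varying multiplicities follows the view of a prompt as a measure (Furuya et al., 2024). The flow formulation of scheduling is due to Horn (1974).

## 6. Limitations and Discussion

The lower bounds do not exclude shallower approximations or other learners with similar risk. They use both smoothness and symmetry among the demonstrations. They therefore do not cover positional encodings, ReLU attention, or ReLU units that sit at a kink on the zero prompt. We also do not treat demonstrations that attend to the query. Finally, the exponent $c$ is small and depends on $k,t,H$. Finding the exact width at which shallower computation becomes possible remains open.

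## A. Proofs

### A.1. Theorem 3.1: Construction

**The schedule.** Let $L=L^*$ and $d_i=L-k+i-1$. We assign each step $i$ to $t-1$ distinct layers among $1,\dots,d_i$, with at most $H'$ steps per layer. By max-flow min-cut, this is possible if every $S\subseteq[k]$ satisfies

$$|S|(t-1)\le\sum_{\ell\ge1}\min\big\{H',\ |\{i\in S:d_i\ge\ell\}|\big\}. \tag{3}$$

The right side is the sum of the $\min\{H',|S|\}$ largest deadlines in $S$, so it suffices to check $S=[j]$.

For $j\le H'$, (3) follows from $d_i\ge t-1$. For $H'\le j\le k$, it reads $j(t-1)\le H'd_j-\binom{H'}2$. Both sides are affine in $j$. The inequality holds at $j=H'$, and it holds at $j=k$ by the definition of $L^*$.

**The weights.** A demonstration stores $(z_0,\dots,z_k,a_1,\dots,a_k)$, with $a_i=z_i$ initially. Every head has key $(z_0,\dots,z_{k-1})$ and value $(a_1,\dots,a_k)$.

For a head assigned to step $i$, the map $Q_\tau$ places $z_{i-1}$ in block $i$ and zero elsewhere. Block $i$ of the head's output is then $G_ia_i$, and $F$ sets $a_i\leftarrow z_i+a_i-\eta G_ia_i$. After $t-1$ updates, $a_i=\alpha_i$.

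The query stores a vector $\xi$, initially $x$. In layer $d_i+1$, it places $\xi$ in block $i$ of its first head. It then replaces $\xi$ by $\eta$ times block $i$ of the output, which is $h_i(\xi)$.

With $T\ge k$ passes, give every step the deadline $L^{\rm gen}-1$. Then (3) again holds, and the query applies $h_i$ in the last layer of pass $i$. ∎

### A.2. Two Lemmas on Power Series

Let $\mathbb F_0\subseteq\mathbb F$ be fields of characteristic zero. Let $u,v$ be tuples of variables, where $u$ may be empty. For $f\in\mathbb F[[u,v]]$, let $\operatorname{ord}f$ be its least total degree in $(u,v)$. Its *initial form* is its part of that degree. Both notions extend to quotients. Write $f\equiv_\mu g$ if $\operatorname{ord}(f-g)\ge\mu$.

The *rank* of $f$ is the least number of terms in an expression $f=\sum a_jb_j$ with $a_j\in\mathbb F[[u]]$ and $b_j\in\mathbb F_0[[v]]$. *Low rank* means rank $w^{O(1)}$. A quotient of low-rank series is *tame*. A bounded number of field operations and partial derivatives preserves tameness. **All implied exponents depend only on $k,t,H,L,T$, and never on an accuracy $\mu$.**

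A nonzero series $A$ is *admissible* if $\partial A/A$ is tame for each partial derivative $\partial$ in $(u,v)$. If $B$ has low rank, then every nonzero $\sigma_{q'}(B)$ is admissible, since its logarithmic derivative is $\partial B$ or $q'\partial B/(1+B)$.

For $\mu\ge1$, write $A\sim_\mu A'$ if $RA/A'\equiv_\mu1$ for some tame $R$. This relation is symmetric and transitive.

**Lemma A.1.** *Let $y$ be one of the variables $v$. Let $\xi$ be one of the variables $u$, or an element of $\mathbb F$ transcendental over $\mathbb F_0$. Put $E=\sigma_q(\xi y)$, and let $A'$ be a series free of $y$. If $P\ne0$ and $P'$ have rank at most $r\le q$, then*

$$\operatorname{ord}(PE-P'A')\le\operatorname{ord}P+3r^2 .$$

*Hence $E\sim_\mu A'$ is impossible once $\mu$ and $q$ exceed a suitable $w^{O(1)}$.*

*Proof.* Write $P=\sum_{j\le\rho}a_jb_j$ and $P'A'=\sum_{j\le\rho'}a'_jb'_j$, where $\rho,\rho'\le r$. Here $b_j,b'_j\in\mathbb F_0[[v]]$, and the $a_j,a'_j$ are free of $y$.

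Call the least monomial of a series in graded lexicographic order its leading monomial. If that of $b_1$ has $y$-exponent $e$, subtract $y$-free multiples of $b_1$ from the other $b_j$ to remove their $y^e$ terms. Discard zeros, continue with $b_2$, and treat the $b'_j$ in the same way. Clearing denominators multiplies $P$ and $P'$ by a common $y$-free series, which shifts both sides of the claim equally.

We may thus assume that the leading monomials within each list have distinct $y$-exponents. Let $\operatorname{Wr}$ denote the Wronskian in $y$. The leading coefficient of $\operatorname{Wr}(b)$ is then a nonzero multiple of a Vandermonde determinant. So $\operatorname{ord}\operatorname{Wr}(b)\le\sum\operatorname{ord}b_j$, and likewise for $b'$.

Let $D=\operatorname{Wr}(Eb_1,\dots,Eb_\rho,b'_1,\dots,b'_{\rho'})$ and $\theta=\partial_yE/E$. Each $\partial_y^jE$ is a rational multiple of $\theta^jE$. The Leibniz rule and multilinearity give

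$$D=E^\rho\sum_{I,I'}\Gamma_{I,I'}\ \theta^{\binom{\rho+\rho'}2-\sum I-\sum I'}\ \det(\partial_y^{I}b)\,\det(\partial_y^{I'}b').$$

Here $I$ and $I'$ are sets of $\rho$ and $\rho'$ derivative orders. The constants $\Gamma_{I,I'}$ do not depend on $b$, $b'$ or $\xi$. The largest power of $\theta$ is $\rho\rho'$, and its coefficient is $\Gamma\operatorname{Wr}(b)\operatorname{Wr}(b')$ for one such constant $\Gamma$.

To see that $\Gamma\neq0$, take $\xi=1$ and let both lists be $1,y,y^2,\dots$. All other terms then vanish. The functions $y^j\sigma_q(y)$ for $j<\rho$ and $y^j$ for $j<\rho'$ are linearly independent, because $\rho'\le q$. Their Wronskian is therefore nonzero.

The initial form of $\theta$ is a nonzero multiple of $\xi$, which is transcendental over $\mathbb F_0(v)$. Terms with different powers of $\theta$ therefore cannot cancel in their initial forms. Since $\operatorname{ord}\theta\le1$,

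$$\operatorname{ord}D\le\Sigma+r^2,\qquad\text{where }\Sigma=\sum\operatorname{ord}b_j+\sum\operatorname{ord}b'_j .$$

Choose $j$ with $\operatorname{ord}(a_jb_j)\le\operatorname{ord}P$. Replacing $Eb_j$ by $PE-P'A'$ in the Wronskian turns $D$ into $a_jD$. Hence

$$\operatorname{ord}a_j+\operatorname{ord}D\ge\operatorname{ord}(PE-P'A')+\Sigma-\operatorname{ord}b_j-2r^2 .$$

The two inequalities prove the bound. Finally, $PE/(P'A')\equiv_\mu1$ implies $\operatorname{ord}(PE-P'A')\ge\operatorname{ord}P+\mu$, which gives the last assertion. ∎

**Lemma A.2.** *Let $J$ be bounded, $\gamma=(J+2)^{J+1}$, and $\mu\ge1$ an integer. For $0\le\tau\le J$, let $f_\tau$ be a power series that is a tame multiple of an admissible $A_\tau$. If $\sum_\tau f_\tau\equiv_{\gamma\mu}0$, then there is $I\subseteq[J]$ with*

$$f_0+\sum_{\tau\in I}f_\tau\equiv_\mu0\qquad\text{and}\qquad A_\tau\sim_\mu A_0\ \text{ for all }\tau\in I .$$

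*Proof.* We first prove a claim in which the $f_\tau$ may be quotients.

*Claim.* If $f_0\ne0$ and $\operatorname{ord}\sum f_\tau>\operatorname{ord}f_0+J\nu$ for an integer $\nu\ge1$, then $A_\tau\sim_\nu A_0$ for some $\tau\ge1$.

We use induction on $J$. The hypothesis is impossible for $J=0$, and zero terms may be dropped. Put $g=f_0/f_J$. A partial derivative lowers order by at most one. If the initial form is nonconstant, some partial derivative lowers it by exactly one.

Suppose that $\operatorname{ord}(\partial g/g)\ge\nu$ for every $\partial$. Then the initial form of $g$ is a constant $\lambda$. The same observation applied to $g-\lambda$ gives $g\equiv_\nu\lambda$, so $A_J\sim_\nu A_0$.

Otherwise choose $\partial$ with $\operatorname{ord}(\partial g/g)\le\nu-1$. Replace each $f_\tau$ by $f_J\,\partial(f_\tau/f_J)$, which is again a tame multiple of $A_\tau$. The last term disappears. The order of the sum falls by at most one, and the order of $f_0$ rises by at most $\nu-1$. Induction proves the claim.

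Now put $\nu_j=\gamma\mu/(J+2)^j$. Starting from $I=\emptyset$, maintain a set $I$ of size $j$ and a tame multiple $f$ of $A_0$ with $f\equiv_{\nu_j}f_0+\sum_If_\tau$. If $\operatorname{ord}f\ge\nu_{j+1}$, stop. Otherwise,

$$\operatorname{ord}\Big(f+\sum_{\tau\in[J]\setminus I}f_\tau\Big)\ge\nu_j>\operatorname{ord}f+J\nu_{j+1}.$$

The claim gives $\tau\notin I$ with $A_\tau\sim_{\nu_{j+1}}A_0$. Since $\operatorname{ord}f_\tau\ge0$, the term $f_\tau$ agrees to order $\nu_{j+1}$ with a tame multiple of $A_0$. Add that multiple to $f$, and add $\tau$ to $I$. The process stops with $j\le J$, and $\nu_{J+1}=\mu$. ∎

### A.3. Lemma 4.1: Recovering the Schedule

Setting all but the first coordinate of each step and of the query to zero reduces the lemma to $d=1$.

**Formal prompts.** A *pattern* is a list of multiplicities $N_1,\dots,N_n$ with sum at most $N$. It describes a prompt with $N_j$ copies of a demonstration $c_j$, whose $k+1$ entries are indeterminates. The other $N_0$ demonstrations equal $c_0=0$. Write $\int g=\sum_{j=0}^nN_jg(c_j)$.

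Replace each smooth map by its Taylor series at the argument it receives on the zero prompt. Add a *probe* demonstration $u=(u_0,\dots,u_k)$ of multiplicity zero. Its states are power series in $(c,u)$, and substituting $u=c_j$ gives the states of $c_j$. The query's states are series in $(c,x)$.

We write $K_\tau(u)$ for the probe's key, and similarly for the other maps. A *demonstration head* is a head as used by the probe. Its attention weight is

$$A_\tau(u,v)=\sigma_\tau(\langle Q_\tau(u),K_\tau(v)\rangle).$$

The query goes through $TL$ *stages*, and stage $m$ uses a layer numbered at most $\min\{m,L\}$. Each use of a head by the query is a *query head*, with weight $A_\tau(x,v)$.

For the algorithm, define $(G_ig)(u)=\sum_jN_j\kappa(u_{i-1},c_{j,i-1})g(c_j)$ and

$$g_{i,0}=u_i,\qquad g_{i,s}=\binom ts u_i-\eta G_ig_{i,s-1}\quad(1\le s<t).$$

The binomial theorem shows that $\alpha_i:=g_{i,t-1}$ gives the coefficients in (1). The coefficient of $u_i$ in $g_{i,s}$ is $\binom ts$, so each $g_{i,s}$ has order at most one in $u$. Put $\xi_0=x$ and $\xi_i=h_i(\xi_{i-1})$.

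All our patterns begin with $N_1=N_2=1$. Then every $\xi_i$ is transcendental over $\operatorname{Frac}\mathbb R[[c]]$. Indeed, set $c_2=-c_1$ and all other $c_j=0$. The linear part of $\alpha_i$ becomes $tu_i$, so $h_i'(\xi_{i-1})$ has quadratic part $2\eta t\sigma_q'(0)c_{1,i-1}c_{1,i}\ne0$. By the chain rule, $\partial_x\xi_i\ne0$. But $\partial_x$ kills everything algebraic over $\operatorname{Frac}\mathbb R[[c]]$.

**Varying a multiplicity.** Replace $\varepsilon$ of the zero demonstrations by a new demonstration $v$, and treat $\varepsilon$ as an indeterminate. This adds $\varepsilon(g(v)-g(0))$ to $\int g$. Let $\delta$ denote differentiation in $\varepsilon$ at zero.

Every term of $g(v)-g(0)$ gains at least one factor from $v$. By induction along the computation, every monomial therefore has $\varepsilon$-degree at most its $v$-degree. The same holds for Taylor coefficients in $u$ and for polynomials in them. Polynomial interpolation gives:

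$(\star)$ *If such a series vanishes for $\varepsilon=0,1,\dots,M$, then its image under $\delta$ has no term of $v$-degree at most $M$.*

We use Appendix A.2 with $\mathbb F=\operatorname{Frac}\mathbb R[[c,x]]$ in two settings:

- For the probe, the variables are $(u,v)$ and $\mathbb F_0=\mathbb F$.
- For the query, the variables are $v$ alone and $\mathbb F_0=\operatorname{Frac}\mathbb R[[c]]$.

Let $\Omega^{\rm d}_\ell$ denote the series of the form

$$\sum_\tau A_\tau\,\langle a_\tau,V_\tau(v)\rangle+(\text{low rank}),\qquad a_\tau\in\mathbb F[[u]]^w,$$

where $\tau$ runs over demonstration heads in layers at most $\ell$. Define $\Omega^{\rm q}_m$ in the same way from query heads in stages at most $m$, with $a_\tau\in\mathbb F^w$.

Suppose that $n\le w^{O(1)}$. Then, coordinatewise,

$$\delta(\text{probe state after layer }\ell)\in\Omega^{\rm d}_\ell,\qquad\delta(\text{query state after stage }m)\in\Omega^{\rm q}_m. \tag{4}$$

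To prove this, differentiate a head's output. There are three contributions.

- The change of multiplicities gives $A_\tau(u,v)V_\tau(v)-A_\tau(u,0)V_\tau(0)$.
- The change of $Q_\tau$ gives $v$-free multiples of $\delta Q_\tau$, which induction covers.
- The change of keys and values gives $v$-free multiples of $\delta K_\tau(c_j)$ and $\delta V_\tau(c_j)$. These $2w(n+1)$ series involve neither $u$ nor $x$, so this contribution has low rank.

The chain rule for $F$ completes the induction. The query is treated identically.

Put $\kappa_i=\kappa(u_{i-1},v_{i-1})$ and $E_i=\kappa(\xi_{i-1},v_{i-1})$. The same calculation for the algorithm gives, for some $\beta_{ij}\in\mathbb F$,

$$\delta g_{i,s}=-\eta\,\kappa_i\,g_{i,s-1}(v)+(\text{low rank}), \tag{5}$$

$$\delta\xi_i=\eta E_i\alpha_i(v)+\sum_{j<i}\beta_{ij}E_j\alpha_j(v)+(\text{low rank}). \tag{6}$$

**Choosing a stable pattern.** Take $J=TLH+k$ in Lemma A.2. Put $\mu_s=\gamma^s\mu$ and $M=\mu_t$, with $\mu$ fixed below. Let $r=TLHw$. Define two families of lists of series in $u$:

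- $\mathcal U_m$ contains the coordinates of $A_\tau(x,u)V_\tau(u)$ for query heads in stages at most $m$. It has at most $r$ members.
- $\mathcal W_\ell$ contains the coordinates of $A_\tau(0,u)V_\tau(u)$ for demonstration heads in layers at most $\ell$. It also contains those of $A_\tau(x,u)V_\tau(u)/\kappa(\xi_{i-1},u_{i-1})$ for $i\in[k]$ and query heads using layers at most $\ell$.

Each member of $\mathcal W_\ell$ is a smooth function of $u$, of probe states before layer $\ell$, and of $O(w)$ series free of $u$. By (4), its image under $\delta$ lies in $\Omega^{\rm d}_{\ell-1}$.

Also put $\psi_{i,j}=\alpha_i(u)\,u_{i-1}^j\,\sigma_q^{(j)}(\xi_{i-1}u_{i-1})$ for $0\le j\le r$. For all choices of indices, form the following matrices of Taylor coefficients in $u$:

- rows $\mathcal W_\ell$ and $g_{i,s}$, truncated to degrees below $\mu_s$;
- rows $\mathcal U_m$ and $\psi_{i,j}$, truncated to degrees below $r+2$.

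Start from the pattern $(1,1)$. Whenever appending one multiplicity at most $M$ raises the rank of one of these matrices, append it. Matrix ranks never fall, because setting the new demonstration to zero recovers the old matrices. There are $w^{O(1)}$ rows in total, so the process stops at some $n\le w^{O(1)}$. This bound does not depend on $M$.

Fix the resulting pattern. All low-rank and tameness bounds below are $w^{O(1)}$ independently of $\mu$. We can therefore choose $\mu=w^{O(1)}$ with $\mu\ge r+2$ and large enough for Lemma A.1. We then choose $C$ so that $\min\{N,q\}\ge w^C$ ensures $N\ge(n+1)M$, $q\ge r$, and the condition on $q$ in Lemma A.1.

Stability lets us differentiate linear relations. Suppose that the last row $g$ of one of the matrices lies in the span of its other rows. Choose a maximal nonsingular submatrix of those rows, with determinant $\Delta\ne0$, lying in rows $U_j$. Its bordered minors are the entries of

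$$\Delta g-\sum_j\Delta_jU_j, \tag{7}$$

where the $\Delta_j$ are signed minors. These entries vanish for $\varepsilon=0,\dots,M$, since the rank does not rise. So $(\star)$ applies to them.

**Step 1: Training.** We claim that if $g_{i,s}$ lies in the $\mathbb F$-span of $\mathcal W_\ell$ to order $\mu_s$, then at least $s$ of the layers $1,\dots,\ell-1$ contain a demonstration head with $A_\tau\sim_\mu\kappa_i$.

The case $s=0$ is trivial. For $s\ge1$, apply $\delta$ to (7). The terms containing $\delta\Delta$ or $\delta\Delta_j$ have low rank. Thus $\delta g_{i,s}$ agrees to order $\mu_s$ with a member of $\Omega^{\rm d}_{\ell-1}$.

Substitute (5) and apply Lemma A.2 with $A_0=\kappa_i$, treating the low-rank part as a multiple of $A=1$. By Lemma A.1, that part is not selected. We obtain a set $I$ of heads in layers below $\ell$, all with $A_\tau\sim_\mu\kappa_i$, such that

$$\kappa_i\,g_{i,s-1}(v)\equiv_{\mu_{s-1}}\sum_{\tau\in I}A_\tau(u,v)\langle a_\tau(u),V_\tau(v)\rangle .$$

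The left side has order at most one, so $I\neq\emptyset$. Let $\ell'$ be the last layer represented in $I$. Setting $u=0$ shows that $g_{i,s-1}$ lies in the span of $\mathcal W_{\ell'}$ to order $\mu_{s-1}$. Induction supplies $s-1$ layers below $\ell'$, and $\ell'$ is one more.

Give label $i$ to the heads found in this way. Two labels $i\ne j$ on one head would imply $\kappa_i\sim_\mu\kappa_j$. Lemma A.1 excludes this, because $\kappa_j$ is free of $v_{i-1}$.

**Step 2: Composition.** Suppose that $i\ge1$ and that $\delta\xi_i$ agrees to order $M$ with a member of $\Omega^{\rm q}_m$. We claim that there is a stage $m'$, with $1\le m'\le m$, such that:

(a) $\alpha_i$ lies in the span of $\mathcal W_{\min\{m',L\}}$ to order $\mu_{t-1}$;

(b) $\delta\xi_{i-1}$ agrees to order $M$ with a member of $\Omega^{\rm q}_{m'-1}$.

Substitute (6) and apply Lemma A.2 with $A_0=E_i$. By Lemma A.1, neither the low-rank part nor any term $E_j$ with $j<i$ is selected. Hence

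$$E_i\,\alpha_i(v)\equiv_{\mu_{t-1}}\sum_{\tau\in I}A_\tau(x,v)\langle a_\tau,V_\tau(v)\rangle$$

for a nonempty set $I$ of query heads. Let $m'$ be its last stage. Dividing by $E_i$ proves (a).

For (b), rename $v$ as $u$ and truncate to degrees below $r+2$. The relation puts $\psi_{i,0}$ in the span of $\mathcal U_{m'}$. The series $\psi_{i,0},\dots,\psi_{i,r}$ have distinct orders, all at most $r+1$, so their truncations are independent. Since $|\mathcal U_{m'}|\le r$, some $\psi_{i,j}$ lies in the span while $\psi_{i,j+1}$ does not.

Choose an $\mathbb F$-linear functional $\Lambda$ on truncated series that kills the span and has $\Lambda\psi_{i,j+1}=1$. Apply $\delta$, and then $\Lambda$, to (7) with $g=\psi_{i,j}$. The terms containing derivatives of minors disappear, leaving

$$\Delta\,\Lambda(\delta\psi_{i,j})\equiv_M\sum_l\Delta_l\,\Lambda(\delta U_l).$$

Apart from $\xi_{i-1}$, the entries of $\psi_{i,j}$ depend only on $w^{O(1)}$ Taylor coefficients of $\alpha_i$. These coefficients are free of $x$. Hence $\delta\psi_{i,j}=\psi_{i,j+1}\,\delta\xi_{i-1}+(\text{low rank})$, entry by entry.

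Likewise, each entry of $U_l$ depends on $Q_\tau(x)$ and on $w^{O(1)}$ Taylor coefficients of keys and values, which are free of $x$. By (4), its image under $\delta$ lies in $\Omega^{\rm q}_{m'-1}$. There are $w^{O(1)}$ entries, so dividing by $\Delta$ proves (b).

**Conclusion.** The Transformer's output equals $\xi_k$ for every pattern. By $(\star)$ and (4), Step 2 applies with $i=k$ and $m=TL$. Iterating it gives stages $1\le m_1<\dots<m_k\le TL$.

By (a) and Step 1, label $i$ occurs in at least $t-1$ layers below $\min\{m_i,L\}$. If $T=1$, then $L\ge k$ and $m_i\le L-k+i$. Both assertions follow. ∎

### A.4. Theorems 4.2 and 4.3: Lower Bounds

Only finitely many depths lie below each claimed bound. Take $c=1/C$, with $C$ the largest constant that Lemma 4.1 gives for those depths.

For Theorem 4.2, the second assertion for label 1 gives $L\ge k+t-1$. Now count each label at most once per layer, and only up to its deadline $L-k+i-1$. Layer $\ell$ contributes at most $\min\{H',L-\ell\}$ labels. Since $L\ge H'$,

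$$k(t-1)\le\sum_{\ell=1}^{L-1}\min\{H',L-\ell\}=H'\Big(L-\frac{H'+1}2\Big).$$

Thus $L\ge L^*$.

For Theorem 4.3, each of the first $L-1$ layers contains at most $H'$ distinct labels. So $k(t-1)\le H'(L-1)$, which gives $L\ge L^{\rm gen}$. ∎

### A.5. Corollary 4.4: Ridge Regression

The probe's ridge coefficient is the solution $\alpha(u)$ of $\lambda\alpha+G_1\alpha=u_1$. Write $G_1g=Ng(0)+G'g$. The map $g\mapsto\lambda g+Ng(0)$ is invertible, and $G'$ raises the degree in $(c,v)$. A Neumann series therefore defines $\alpha$ and preserves the degree property behind $(\star)$.

The coefficient of $u_1$ in $\alpha$ is $1/\lambda$, and

$$\delta\alpha=-\lambda^{-1}\kappa_1\,\alpha(v)+(\text{low rank}).$$

Take $g_{1,s}=\alpha$ for every $s$. These series have order at most one, and (5) and (6) hold with $\eta$ replaced by nonzero constants. The only transcendence needed for $k=1$ is that of $\xi_0=x$. The proof of Lemma 4.1 thus applies with any $t$. Taking $t=L+1$ requires a label in $L$ of the first $L-1$ layers, which is impossible. ∎
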